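\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\size}[1]{\mathrm{size}(#1)}
\newcommand{\Cube}{\mathrm{Cube}}
\newcommand{\Grid}{\mathrm{Grid}}
\newcommand{\sd}{\mathbin{\Delta}}

\begin{document}

\title{Learning Unions of Integer Hypercubes\\ by Snapping Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{(a Short Proof)}
\institute{}
\maketitle

\begin{abstract}
Markgraf, Stan and Lin showed that a union $X$ of $n$ axis-aligned hypercubes
in $\Z^d$ can be learned in at most $(2n)^d$ iterations, each making one
equivalence query and $O(\size{X})$ membership queries, and in polynomial time
when $d$ is fixed. We give a short proof with the same bounds. A single pass
over the coordinates turns any counterexample into a counterexample on the grid
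spanned by the faces of $X$. The learner remembers this point and never
misclassifies it again, so the size of the grid bounds the number of iterations.
The argument also handles unbounded hypercubes without subset queries.
\end{abstract}

\section{Introduction}

In Angluin's model of \emph{exact learning}~\cite{Ang88}, an algorithm has to
identify an unknown set by questioning a teacher. A \emph{minimally adequate
teacher} says whether a given point belongs to the set, and either accepts a
proposed description of the set or refutes it with a counterexample. We consider
sets that are finite unions of axis-aligned hypercubes in $\Z^d$, with numbers
written in binary. In verification, such unions occur as monadic decompositions
of arithmetic formulas~\cite{VBNB17,MSL21}.

Over a bounded domain of fixed dimension, polynomial-time learnability is due to
Goldberg, Goldman and Mathias~\cite{GGM94}; see also Bshouty \emph{et
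al.}~\cite{BGGM98}. Their method, the simplest earlier one that we know, is
\emph{grid refinement}. The learner cuts the domain along the face hyperplanes
found so far and labels all the resulting regions by membership queries. When a
region contains two points with opposite labels, a search between them reveals a
new hyperplane. Bshouty and Burroughs~\cite{BB03} use this method for general
axis-parallel concepts. In the version of Beimel and Kushilevitz~\cite{BK98}, a
second learner runs on the known grid. A counterexample is either rounded and
passed to that learner, or used to enlarge the grid, after which that learner is
restarted.

Markgraf, Stan and Lin~\cite[Theorem~1]{MSL21} treat the whole lattice $\Z^d$,
where no bound on the target is known in advance. For a union $X$ of $n$ cubes,
they need at most $(2n)^d$ iterations and only $O(\size{X})$ membership queries
per iteration. (Labelling all regions can cost on the order of $n^{d-1}$ queries
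for a single new hyperplane.) Their \emph{overshooting algorithm} finds corners
of the set of misclassified points, by a search that returns to the first
coordinate after every move. It then adds or removes a cube. An update may undo
earlier ones, so visited corners are protected by exclusion regions, and the
analysis maintains four invariants.

\paragraph*{Contributions.}
We prove the learnability theorem of~\cite{MSL21}, with all its bounds, by means
of a simpler learner. The key observation is that the learner needs neither a
corner nor a new hyperplane. \emph{Any misclassified point on the grid of the
target will do.} To find one, we move the counterexample to a boundary of the
error set along the first axis, then along the second, and so on, once per axis.
Each move puts one coordinate on the grid, and later moves leave that coordinate
alone. It remains to memorize the point.

Compared with overshooting, this removes the restarting search and its amortized
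analysis, the subtraction of cubes, and the exclusion regions. Compared with grid
refinement, it removes the labelling of regions (or the second learner), the pair
of oppositely labelled points, and the argument that the hyperplane found is new.
All counterexamples, positive or negative, inside or outside the known grid, go
through the same steps. We do not match the $nd$ counterexamples of~\cite{GGM94}.

Several ingredients are borrowed. The grid of the target, the idea of searching
inside the error set, and the count by distinct grid points appear
in~\cite{MSL21}. Giving a cell the label of one of its corners comes from grid
refinement~\cite{BGGM98,BK98}, and search by doubling is classical~\cite{BY76}.
Our proofs rely on no result from these papers.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:mat} contains the
algorithm and the whole proof. Section~\ref{sec:inf} adapts it to unbounded
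cubes, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the setting of~\cite{MSL21}. Let $d\ge1$. The $k$-th coordinate of
$x\in\Z^d$ is $x[k]$, the $k$-th unit vector is $e_k$, and
$\mathbf 1=(1,\dots,1)$. We write $x\le y$ (resp.\ $x<y$) if the inequality holds
in \emph{every} coordinate. Symmetric difference is denoted by $\sd$. An integer
$t$ has $\size{t}=1+\lceil\log_2(|t|+1)\rceil$, and the size of a point is the
sum of the sizes of its coordinates.

\paragraph*{Hypercubes.}
For $a\le b$ in $\Z^d$, the \emph{cube} $\Cube(a,b)=\{x\in\Z^d\mid a\le x\le b\}$
has size $\size{a}+\size{b}$. For $a<b$ we also write
$[a,b)=\Cube(a,b-\mathbf 1)$. If $X$ is a finite union of cubes, $\size{X}$ is
the least total size of a list of cubes with union $X$. For $X\neq\emptyset$, the
smallest cube $C\supseteq X$ satisfies
\begin{equation}\label{eq:box}
  \size{C}\le\size{X},
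\end{equation}
because its $2d$ bounds occur, at distinct positions, in every such list.

\paragraph*{Learning model.}
The \emph{target} $X$ is a finite union of cubes, and the learner knows only $d$.
A \emph{membership query} asks whether a point lies in $X$. An \emph{equivalence
query} $\Psi_X(H)$ submits a \emph{hypothesis} $H$, given as a finite union of
cubes. The answer is $\top$ if $H=X$, and otherwise an arbitrary
\emph{counterexample} in the \emph{error set} $X\sd H$. Since the learner knows
$H$, testing whether a point lies in $X\sd H$ costs one membership query.

\section{Minimally adequate teacher}\label{sec:mat}

We first show how to move a point onto a grid, then describe the learner, and
finally count its steps.

\subsection{Snapping to the grid}

\begin{definition}[Cuts and grid]
An integer $t$ is a \emph{$k$-cut} of $A\subseteq\Z^d$ if, for some point $x$
with $x[k]=t$, exactly one of $x$ and $x-e_k$ lies in $A$. We put
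\[
  \Grid(A)=\prod_{k=1}^d\{t\mid t\text{ is a $k$-cut of }A\}.
\]
\end{definition}

Two facts are immediate from the definition.
\begin{itemize}
\item[(a)] The $k$-cuts of $[a,b)$ are $a[k]$ and $b[k]$.
\item[(b)] A $k$-cut of $A\cup A'$ or of $A\sd A'$ is a $k$-cut of $A$ or of $A'$.
\end{itemize}
In particular, a union of $n$ cubes has at most $2n$ cuts on each axis.

Algorithm~\ref{alg:snap} takes a point $v$ of a finite set $D$, which it accesses
through membership tests only.

\begin{algorithm}[ht]
\caption{Snapping a point $v\in D$ to the grid of $D$}\label{alg:snap}
\begin{algorithmic}
\Function{Exit}{$x,u,D$}
  \State $i\gets0$;\quad $j\gets1$
  \State \textbf{while} $x+ju\in D$ \textbf{do} $j\gets2j$
  \While{$j-i>1$}
    \State $h\gets\lfloor(i+j)/2\rfloor$
    \State \textbf{if} $x+hu\in D$ \textbf{then} $i\gets h$ \textbf{else} $j\gets h$
  \EndWhile
  \State \Return $j$
\EndFunction
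\Function{Snap}{$v,D$}
  \State $p\gets v$
  \For{$k=1,\dots,d$}
    \State $q[k]\gets p[k]+\textsc{Exit}(p,e_k,D)$
    \State $p[k]\gets p[k]+1-\textsc{Exit}(p,-e_k,D)$
  \EndFor
  \State \Return $(p,q)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:snap}
Let $v\in D\subseteq C$, where $C$ is a cube. Then {\upshape\textsc{Snap}}$(v,D)$
makes at most $4\,\size{C}$ membership tests and returns points
$p,q\in\Grid(D)$ with $p\in D$ and $p<q$.
\end{proposition}

\begin{proof}
Let $x\in D$ and $u=\pm e_k$. Let $\alpha\le\beta$ be the bounds of $C$ on axis
$k$, and put $m=\size{\alpha}+\size{\beta}-2$. Since
$2^m\ge(|\alpha|+1)(|\beta|+1)>\beta-\alpha$, the doubling in \textsc{Exit} stops
with $j\le2^m$. The call therefore makes at most $2m+1$ tests, and summing over
the $2d$ calls gives the stated bound. The bisection keeps $x+iu\in D$ and
$x+ju\notin D$, so the returned $j\ge1$ satisfies
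\[
  x+(j-1)u\in D\qquad\text{and}\qquad x+ju\notin D .
\]
Hence step $k$ of \textsc{Snap} keeps $p$ in $D$ and makes $p[k]<q[k]$ two
$k$-cuts of $D$. No later step changes these two numbers. \qed
\end{proof}

The point $p$ need not be a minimal point of $D$. For
$D=\{(0,0),(1,0),(1,1)\}$ and $v=(1,1)$, we get $p=(1,0)$. This does no harm,
which is why one pass suffices.

\subsection{Memorizing algorithm}

\begin{definition}[Cells]
A \emph{cell} of a finite set $S$ of points is a cube $[a,b)$ such that, for
every $k$, the numbers $a[k]<b[k]$ are consecutive elements of
$\{s[k]\mid s\in S\}$. We call $a$ the \emph{base} of the cell.
\end{definition}

Distinct cells of $S$ are disjoint. Algorithm~\ref{alg:learn} stores the points
returned by \textsc{Snap} and proposes one cell for each stored positive
counterexample. No query is needed to label $p$: when it is returned, it lies in
$X$ exactly if it does not lie in the current $H$.

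\begin{algorithm}[ht]
\caption{The learner}\label{alg:learn}
\begin{algorithmic}
\State $P,Q,H\gets\emptyset$
\While{$(v\gets\Psi_X(H))\neq\top$}
  \State $(p,q)\gets\textsc{Snap}(v,X\sd H)$
  \State $P\gets P\cup\{p\}$;\quad $Q\gets Q\cup\{q\}$
  \State $H\gets$ the union of the cells of $P\cup Q$ whose base is in $P\cap X$
\EndWhile
\State \Return $H$
\end{algorithmic}
\end{algorithm}

\begin{example}
Here is a possible run on the L-shaped set $X=[0,3]^2\setminus[2,3]^2$.
\[
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}l}
v&p&q&\text{new hypothesis}\\ \hline
(0,0)&(0,0)&(4,4)&[0,3]^2\\
(3,3)&(2,2)&(4,4)&[0,1]^2\\
(3,0)&(2,0)&(4,2)&[0,3]\times[0,1]\\
(0,3)&(0,2)&(2,4)&X
\end{array}
\]
The last two steps discover no new cut, but each stores a new point $p$.
\end{example}

\subsection{Complexity}

\begin{lemma}\label{lem:inv}
At every equivalence query of Algorithm~\ref{alg:learn}:
\begin{enumerate}
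\item $H$ and $X$ agree on $P$;
\item $P\cup Q\subseteq\Grid(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each $p\in P$ was stored together with some $q>p$, so it is the base of a
cell. No other cell contains $p$, and this cell is included in $H$ exactly if
$p\in X$.

(2) This is true initially. Suppose that it holds at the start of an iteration.
Every cell $[a,b)$ then has $a,b\in\Grid(X)$. By (a) and (b), every $k$-cut of
$H$, and hence of $X\sd H$, is a $k$-cut of $X$. The set $X\sd H$ is finite, so
Proposition~\ref{prop:snap} gives $p,q\in\Grid(X\sd H)\subseteq\Grid(X)$. \qed
\end{proof}

The empty target is learned by the first query. For all other targets we obtain
the bounds of~\cite[Theorem~1]{MSL21}.

\begin{theorem}[M+EQ]\label{thm:main}
Let $X\subseteq\Z^d$ be a union of $n\ge1$ cubes. For any choice of
counterexamples, Algorithm~\ref{alg:learn} returns $X$ after at most $(2n)^d$
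iterations, the final query included. Each iteration makes
\begin{enumerate}
\item one equivalence query, whose hypothesis is a finite union of cubes;
\item at most $4\,\size{X}$ membership queries.
\end{enumerate}
For fixed $d$, the running time is polynomial in $\size{X}$.
\end{theorem}

\begin{proof}
Each new point $p$ lies in $X\sd H$, so it is not yet in $P$, by
Lemma~\ref{lem:inv}(1). By Lemma~\ref{lem:inv}(2), the numbers $p[k]<q[k]$ are
$k$-cuts of $X$, which leaves at most $2n-1$ values for $p[k]$. The number of
equivalence queries is thus at most $(2n-1)^d+1\le(2n)^d$.

Let $C=[a,b)$ be the smallest cube containing $X$. Every $k$-cut $t$ of $X$
satisfies $a[k]\le t\le b[k]$. Hence every cell, and therefore $X\sd H$, is
contained in $C$. Proposition~\ref{prop:snap} and~\eqref{eq:box} give the bound
on membership queries.

As $X\sd H\subseteq C$, all numbers handled have $O(\size{X})$ bits. The lists
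$P$, $Q$ and $H$ have fewer than $(2n)^d$ entries each. The cell with base $p$ is
found by looking up, for each $k$, the next stored coordinate above $p[k]$.
Membership in $H$ is tested by scanning its list. The running time is therefore
polynomial in $(2n)^d$ and $\size{X}$, and a smallest representation of $X$ has
$n\le\size{X}$. \qed
\end{proof}

\begin{remark}
In~\cite{MSL21} the cost of an iteration is also expressed as one \emph{corner
query}, which supplies a minimal point $a$ and a maximal point $b\ge a$ of the
set $D$ being searched. The pair $(p,q)=(a,b+\mathbf 1)$ satisfies the conclusion
of Proposition~\ref{prop:snap}, since $a-e_k$ and $b+e_k$ lie outside $D$ for all
$k$. So Theorem~\ref{thm:main} also holds with one corner query per iteration in
place of the membership queries.
\end{remark}

\section{Extension to unbounded cubes}\label{sec:inf}

We now allow the bounds $\pm\infty$, each of size $1$, in targets and
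hypotheses. In~\cite{MSL21} this class is learned either with subset queries
(Theorem~2 there) or from a teacher whose counterexamples are corners of the
error set (Theorem~3 of the technical report). Snapping needs neither.

\begin{theorem}
A union $X$ of $n\ge1$ possibly unbounded cubes can be learned with at most
$(4n)^d+1$ equivalence queries and $O(\size{v})$ membership queries for each
counterexample $v$. For fixed $d$, the running time is polynomial in $\size{X}$
and the largest size of a counterexample. It is polynomial in $\size{X}$ alone if
the teacher returns shortest counterexamples, as the definition of running time
in~\cite{MSL21} assumes.
\end{theorem}

\begin{proof}
Suppose first that $X\subseteq\N^d$. In \textsc{Snap}, omit the upward searches
and always take $q=(+\infty,\dots,+\infty)$. Cells may now be unbounded, and in
(a) only finite bounds are cuts. By induction, $P$, $H$ and $X\sd H$ stay inside
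$\N^d$. The downward doubling on axis $k$ therefore stops at the latest when
$j>v[k]$, and \textsc{Snap} makes $O(\size{v})$ queries. Lemma~\ref{lem:inv}
holds with the same proof, its second item now reading $P\subseteq\Grid(X)$.
Every counterexample adds a new point to $P$, so there are at most $(2n)^d$
counterexamples.

In general, applying $t\mapsto-1-t$ to each subset of the coordinates partitions
$\Z^d$ into $2^d$ copies of $\N^d$. In each copy the target is a union of at most
$n$ cubes. Run one learner per copy, submit the union of their hypotheses, and
pass each counterexample to the learner whose copy contains it. There are at most
$2^d(2n)^d$ counterexamples in total, and the time bound follows as in
Theorem~\ref{thm:main}.

Finally, the snapped point $p$, reflected back, is itself a counterexample. Each
of its coordinates is within distance $1$ of $0$ or of a finite bound, on the
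same axis, in a smallest representation of $X$. A shortest counterexample
therefore has size $O(\size{X})$. \qed
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

Polynomial-time learnability of unions of integer hypercubes in fixed dimension
follows from two facts. Every counterexample can be moved onto the grid of the
target in one pass, and a hypothesis made of cells is correct on every
counterexample stored so far.

The learner only ever splits cells, so its output may contain many more cubes
than the target requires. We have not implemented it. It would be interesting to
see whether, with adjacent cells merged, it is competitive on the monadic
decomposition benchmarks of~\cite{MSL21}.

\end{document}
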